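# Generalized Labeled Multi-Bernoulli Conjugacy of Optimal Order for a Bounded Number of Targets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized labeled multi-Bernoulli (GLMB) conjugacy theorem of Vo and Vo multiplies the number of mixture components by a factor of order $m^n$ at each scan with $n$ targets and $m$ measurements. We show that far fewer components are needed. The setting is the standard point-target model over $K$ scans, with finitely many labels, conditioned on at most $n$ targets being present at any time. With all parameters except $m$ fixed, the exact posterior is a GLMB with $O(m^{K\lfloor n/2\rfloor})$ components. This order is optimal for almost all data in a broad class of linear Gaussian models with missed detections, and signed components also attain the optimal leading constant. If a pointwise relative error is allowed, the dependence on $m$ becomes logarithmic, and under an $L_1$ error it disappears. In both cases the growth factor per scan is at most $n^n$. A worst-case example shows that the logarithm is necessary and that $n^n$ is optimal for large $m$. All bounds count components rather than arithmetic operations.**

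***Index Terms*—Random sets, Multi-target Bayes filter, Conjugate prior, Data association, Tensor rank**

## I. Introduction

This paper concerns the size of the closed form solution to the multi-target Bayes filter. A radar or sonar tracker must infer a changing set of targets from scans in which some targets are missed and many returns are false [1]. Vo and Vo [2], [3] showed that the GLMB family is closed under prediction and update for this problem. Their update creates one component for each association of targets with measurements. Hence $K$ scans with $n$ targets and $m$ measurements give order $m^{nK}$ components. Three questions arise:

- exact size: how many components does the posterior really have,
- approximate size: how many are needed for a guaranteed error after $K$ scans,
- clutter: must the number grow with the number of measurements.

Several ways of limiting the growth are known. The Poisson multi-Bernoulli mixture prior [4], [5] treats undetected targets compactly, but still enumerates the associations of existing tracks. Ranked assignment [6] and Gibbs sampling [7], [8] retain a subset of the hypotheses. The $L_1$ error of such a truncation is controlled by the discarded weight [6], which need not be small; see [9] for a survey. Other methods match moments [10], separate weakly coupled groups of targets [11], or aggregate hypotheses in special models [12]. Single-scan association marginals can be computed or approximated without enumeration [13], [14], but they do not determine the joint density. We know of no earlier work that determines the order of the smallest GLMB representing the posterior.

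We answer the three questions for the standard model conditioned on at most $n$ simultaneous targets, with finitely many labels. The exponent $n$ in the conjugacy theorem can be replaced by $\lfloor n/2\rfloor$ without any approximation (Proposition 1). This exponent is optimal for almost all data in a class of linear Gaussian models that includes the motion and sensor model of [2]. Signed components attain the lower bound up to a factor $1+O(1/m)$ for fixed $n$ and $K$ (Propositions 2 and 3).

For approximation, the factor per scan falls to $n^n$. An overall factor of order $\log m$ suffices for a pointwise relative error, and no dependence on $m$ is needed for an $L_1$ error (Proposition 4). In the worst case the logarithm is necessary, and so is $n^n$ for large $m$, whereas any selection from the usual hypotheses needs order $m^{nK}$ of them (Proposition 5). With signed components, the worst-case factor per scan for relative error is $2^{\Theta(n)}$.

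The constructions adapt ideas from combinatorics. Proposition 1 uses a standard decomposition of complete hypergraphs [15], [16]. Proposition 2 extends Lee's decomposition of elementary symmetric polynomials [17] to missed detections; Pratt [18] applied that decomposition to subgraph counting. Proposition 4 uses color coding [19]. The contrast between $m^{\lfloor n/2\rfloor}$ for exact and $\log m$ for approximate counting was found by Alon and Gutner for balanced hash families [20], and disjointness matrices give lower bounds in [17], [18], [20]. Our contribution is the resulting theory for multi-target densities. It covers births and deaths over many scans, and its lower bounds allow arbitrary single-target densities.

## II. Background

Write $[m]=\{1,\ldots,m\}$ and $(m)_r=m(m-1)\cdots(m-r+1)$. Throughout,
$$m\ge n\ge2,\qquad K\ge1,\qquad h=\lfloor n/2\rfloor .$$

### A. Labeled Random Finite Sets

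A labeled state $X$ is a finite subset of $\mathbb X\times\mathbb L$, where $\mathbb X=\mathbb R^d$ and $\mathbb L$ is discrete. Its label set is $\mathcal L(X)$, and $\Delta(X)$ is the indicator that its labels are distinct. We write $f^X=\prod_{(x,\ell)\in X}f(x,\ell)$.

Restricting a density to the states with label set $L$ gives a function on $\mathbb X^{|L|}$, which we call its $L$-*slice*. The set integral is the sum of the integrals of the slices, and $\|\cdot\|_1$ is the corresponding norm. Relations between densities hold almost everywhere.

A GLMB with $N$ components [2] is a probability density
$$\pi(X)=\Delta(X)\sum_{c=1}^N w^{(c)}(\mathcal L(X))\,[p^{(c)}]^X,\tag{1}$$
where $w^{(c)}\ge0$ and each $p^{(c)}(\cdot,\ell)$ is a probability density.

### B. Multi-Target Bayes Filter

Let $\mathbb L_0,\mathbb L_1,\ldots$ be disjoint label spaces. The prior $\pi_0$ is a GLMB with $N_0$ components and labels in $\mathbb L_0$.

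At time $k$, each target independently survives with probability $p_{S,k}(x,\ell)$, keeps its label, and moves by a Markov kernel that acts on densities through an operator $\mathcal T_{k,\ell}$. Newborn targets are independent of the existing ones. They have labels in $\mathbb L_k$ and density $\Delta(X)w_{B,k}(\mathcal L(X))p_{B,k}^X$, which covers labeled Poisson and labeled multi-Bernoulli births. Let $\mathcal P_k$ be the resulting linear prediction operator.

The sensor has detection probability $p_{D,k}$, single-target likelihood $g_k$ and Poisson clutter of intensity $\kappa_k$. For a scan $\{z_{k,1},\ldots,z_{k,m}\}$, put
$$\psi_{k,0}(x,\ell)=1-p_{D,k}(x,\ell),\qquad \psi_{k,j}(x,\ell)=\frac{p_{D,k}(x,\ell)\,g_k(z_{k,j}|x,\ell)}{\kappa_k(z_{k,j})}.$$
We assume that $\kappa_k$ is positive at the measurements and that these functions are bounded. A scan with fewer than $m$ measurements is padded with $\psi_{k,j}=0$. Up to a constant, the likelihood is
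$$G_k(X)=\sum_{\theta\in\Theta(\mathcal L(X))}\ \prod_{(x,\ell)\in X}\psi_{k,\theta(\ell)}(x,\ell),\tag{2}$$
where $\Theta(L)$ consists of the maps $L\to\{0,\ldots,m\}$ that take no positive value twice.

Let $E$ be the event that at most $n$ targets exist at each of the times $0,\ldots,K$. We study the filtering density $\pi_K$ given the data and $E$:
$$u_0=1_{\{|X|\le n\}}\pi_0,\qquad u_k=1_{\{|X|\le n\}}\,G_k\,\mathcal P_ku_{k-1},\qquad \pi_K=u_K/\|u_K\|_1,\tag{3}$$
where $\|u_K\|_1>0$ is assumed.

A label matters in (3) only if it belongs to a set of size at most $n$ with positive prior or birth weight. We assume that these labels lie in a finite set of size $\Lambda\ge n$, and we restrict attention to that set. For a labeled Poisson prior and labeled Poisson births, one can take $\Lambda=n(K+1)$.

*Remark:* If the model never has more than $n$ targets, then $\pi_K$ is the ordinary posterior. Otherwise the two differ in $L_1$ by at most $2\Pr(E^c\mid\text{data})$. The mean of this bound is $2\Pr(E^c)$, which does not depend on the sensor.

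## III. Components of a Multi-Target Density

**Definition:** A *component* is a function $\Delta(X)w(\mathcal L(X))f^X$, where $w$ is real and each $f(\cdot,\ell)$ is real and integrable. A *factor* is a function $v(\mathcal L(X))\phi^X$, where $v$ is real and each $\phi(\cdot,\ell)$ is real and bounded. Either is *non-negative* if both of its defining functions are. A *signed GLMB with $N$ components* is a probability density that is a sum of $N$ components.

A probability density that is a sum of $N$ non-negative components has the form (1), since the integrals of the functions $f(\cdot,\ell)$ can be absorbed into the weights.

*Remark:* The number of components is essential to the meaning of conjugacy. A continuous slice is the increasing limit of its lower step functions on dyadic grids. Their successive differences are non-negative combinations of indicators of cubes, which are products. Thus, with countably many components, every labeled density with continuous slices is a GLMB.

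The next lemma restates the calculation of [2] without normalization.

**Lemma 1:** The product of a component and a factor is a component. If $w$ has finite support, then $\mathcal P_k$ maps the component $(w,f)$ to the component $(w_+,f_+)$, where
$$f_+(\cdot,\ell)=\begin{cases}p_{B,k}(\cdot,\ell),&\ell\in\mathbb L_k,\\ \mathcal T_{k,\ell}[p_{S,k}(\cdot,\ell)f(\cdot,\ell)],&\text{otherwise},\end{cases}\tag{4}$$
$$w_+(L)=w_{B,k}(L\cap\mathbb L_k)\sum_{J\supseteq L\setminus\mathbb L_k}w(J)\prod_{\ell\in J\setminus L}\int(1-p_{S,k}(x,\ell))f(x,\ell)\,dx .$$
Both operations preserve non-negativity.

*Proof:* The product is the component $(wv,f\phi)$. For the prediction, fix the old label set $J$ and the new label set $L$. The integral over the old states splits over labels. A surviving label contributes (4), and a dying label contributes the displayed integral. Multiply by the birth density and sum over $J$. ∎

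The indicator $1_{\{|X|\le n\}}$ is a factor. Hence, if each $G_k$ is a sum of $N_1$ factors on $\{|X|\le n\}$, then $\pi_K$ is a sum of $N_0N_1^K$ components, computed recursively by Lemma 1. The update of [2], [3] uses one factor for each association, which gives
$$N_1=\sum_{r=0}^n(\Lambda)_r\binom mr .\tag{5}$$

## IV. Exact Bayes Multi-Target Recursion

In this section we give two shorter expansions of the likelihood and then show that their order cannot be improved.

### A. Update with Non-Negative Components

Once every second detected measurement is fixed, the others lie in disjoint intervals and can be chosen independently. This is the hypergraph decomposition described in [16].

**Proposition 1:** The density $\pi_K$ is a GLMB with at most $N_0A^K$ components, where
$$A=\sum_{r=0}^n(\Lambda)_r\binom{m-\lceil r/2\rceil}{\lfloor r/2\rfloor}.$$
The number $A$ never exceeds (5), and $A=O(m^h)$ for fixed $n$ and $\Lambda$.

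*Proof:* Extend each association $\theta$ by zero to all labels. List its detected labels as $\ell_1,\ldots,\ell_r$, with $0<\theta(\ell_1)<\cdots<\theta(\ell_r)$. Its *type* consists of this list and the numbers $a_i=\theta(\ell_{2i})$, $1\le i\le\lfloor r/2\rfloor$. Set $a_0=0$ and $a_{\lfloor r/2\rfloor+1}=m+1$.

The associations of a given type are exactly the maps with $\theta(\ell)\in Y(\ell)$ for every $\ell$, where
$$Y(\ell_{2i})=\{a_i\},\qquad Y(\ell_{2i-1})=\{j:a_{i-1}<j<a_i\},$$
and $Y(\ell)=\{0\}$ for the remaining labels. Their total contribution to (2) is therefore
$$1_{\{\ell_1,\ldots,\ell_r\in\mathcal L(X)\}}\prod_{(x,\ell)\in X}\ \sum_{j\in Y(\ell)}\psi_{k,j}(x,\ell),$$
which is a single non-negative factor.

There are $(\Lambda)_r$ lists of length $r$. The numbers $a_i$ must leave $\lceil r/2\rceil$ specified gaps non-empty, so they can be chosen in $\binom{m-\lceil r/2\rceil}{\lfloor r/2\rfloor}$ ways. Thus there are $A$ types, and they partition the associations counted in (5). Lemma 1 completes the proof. ∎

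### B. Update with Signed Components

Cancellation removes the dependence on the number of labels. Define
$$B(n,m)=\sum_{i=0}^h\binom mi,\qquad S(n,m)=\binom mh+\sum_{i=0}^{h-1}(n-2i+1)\binom mi .$$
For fixed $n$, we have $S(n,m)=(1+O(1/m))B(n,m)$.

For $\mathbf j\in\{0,\ldots,m\}^n$, let $r(\mathbf j)$ be the number of positive entries. Let $V(\mathbf j)$ be one if these entries are distinct and zero otherwise. We use the convention $0^0=1$.

**Lemma 2:** Let $b_0,\ldots,b_n$ be real with $b_n\ne0$. There are at most $S(n,m)$ pairs of a real weight $\lambda_c$ and a real vector $(\xi_{c,0},\ldots,\xi_{c,m})$ such that
$$\sum_c\lambda_c\prod_{q=1}^n\xi_{c,j_q}=b_{r(\mathbf j)}V(\mathbf j)\quad\text{for all }\mathbf j.\tag{6}$$

*Proof:* For $y\in\mathbb R$ and $I\subseteq[m]$, consider the vector with $\xi_0=y$, $\xi_j=-1$ for $j\in I$, and $\xi_j=1$ for the other $j\in[m]$. We shall choose finitely supported signed measures $\nu_0,\ldots,\nu_h$ on $\mathbb R$. For $|I|\le h$, this vector receives the weight $\nu_{|I|}(\{y\})$.

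Fix $\mathbf j$ and put $r=r(\mathbf j)$. Let $s$ be the number of positive values that occur an odd number of times in $\mathbf j$. Then $s\in\{r,r-2,\ldots,r-2\lfloor r/2\rfloor\}$, and $V(\mathbf j)=1$ exactly when $s=r$. The left side of (6) equals $\sum_{i=0}^h\mu_{i,r}\mathcal K_i(s)$, where
$$\mu_{i,r}=\int y^{n-r}\,d\nu_i(y),\qquad \mathcal K_i(s)=\sum_{a=0}^i(-1)^a\binom sa\binom{m-s}{i-a}.$$
So for each $r\le n$ it suffices to have
$$\sum_{i=0}^h\mu_{i,r}\mathcal K_i(s)=b_r1_{\{s=r\}},\qquad s=r,r-2,\ldots,r-2\lfloor r/2\rfloor .\tag{7}$$
The polynomial $\mathcal K_i$ has degree $i$, with leading coefficient $(-2)^i/i!$. By interpolation, once the $\mu_{i,r}$ with $i>\lfloor r/2\rfloor$ are given, (7) has a unique solution in those with $i\le\lfloor r/2\rfloor$.

Construct $\nu_h,\nu_{h-1},\ldots,\nu_0$ in this order. At stage $i$, consider any $r$ with $2i\le r\le n$. All measures with index above $\lfloor r/2\rfloor$ are already fixed, so the solution of (7) is fixed and prescribes $\mu_{i,r}$. Thus the moments of $\nu_i$ of orders $0,\ldots,n-2i$ are prescribed. A Vandermonde system realizes them on any $n-2i+1$ distinct points. After stage $0$, all the equations (7) hold.

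It remains to realize $\nu_h$ on one point. This is already so when $n$ is even. When $n$ is odd, the polynomial in (7) with $r=n$ is non-zero and has $h$ zeros. Its degree is therefore $h$, and $\mu_{h,n}\neq0$. At stage $h$ we can then place mass $\mu_{h,n}$ at $\mu_{h,n-1}/\mu_{h,n}$. Counting the pairs $(y,I)$ gives $S(n,m)$. ∎

**Proposition 2:** The density $\pi_K$ is a signed GLMB with at most $N_0S(n,m)^K$ components, whatever the value of $\Lambda$.

*Proof:* Apply Lemma 2 with all $b_r=1$. For $|X|\le n$,
$$G_k(X)=\sum_c\lambda_c\,\xi_{c,0}^{\,n-|X|}\Big[\sum_{j=0}^m\xi_{c,j}\psi_{k,j}\Big]^X .\tag{8}$$
To see this, expand the product, pad each tuple of indices with $n-|X|$ zeros, and use (6). Each term of (8) is a factor, so Lemma 1 applies. ∎

### C. Lower Bound for Linear Gaussian Models

**Definition:** A model is *regular linear Gaussian* if the following hold.

- The survival and detection probabilities are constants, with $0<p_S\le1$ and $0<p_D<1$.
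- The motion is $\mathcal N(F_kx,Q_k)$, with $F_k$ invertible and $Q_k$ positive semidefinite.
- The measurement law is $\mathcal N(H_kx,R_k)$, with $H_k\ne0$ and $R_k$ positive definite.
- At each time, the probability of no births is positive.
- The prior has one component, with non-degenerate Gaussian single-target densities, and gives positive weight to some set of $n$ labels.

**Proposition 3:** In a regular linear Gaussian model, for Lebesgue-almost all data with $m$ measurements per scan, every representation of $\pi_K$ as a GLMB or a signed GLMB has at least $B(n,m)^K$ components.

*Proof:* Identify a set of $n$ labels of positive prior weight with $[n]$. If these labels are present at time $K$, they were present at all earlier times, and on $E$ no other label was. The $[n]$-slice of $\pi_K$ is therefore a positive multiple of
$$\sum_{\tau_1,\ldots,\tau_n}\ \prod_{k=1}^KV(\tau_{1,k},\ldots,\tau_{n,k})\prod_{\ell=1}^nq_{\ell,\tau_\ell}(x_\ell).\tag{9}$$
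Here each $\tau_\ell$ ranges over $\{0,\ldots,m\}^K$, and $q_{\ell,\tau}$ is a positive multiple of the Kalman filter density for the measurement sequence $\tau$.

We first show that, for fixed $\ell$, these Gaussians are distinct for almost all data. Their covariances are positive definite and do not depend on the measured values. An update from covariance $C^-$ to $C^+$ changes the mean by
$$\bar x\mapsto C^+(C^-)^{-1}\bar x+C^+H_k^TR_k^{-1}z .$$
Thus the final mean is affine in the data. A measurement used at time $k$ has as its coefficient an invertible matrix times $H_k^TR_k^{-1}$, which is non-zero. If $\tau\ne\tau'$, one of the two sequences uses a measurement that the other does not. Their means then differ outside a null set.

Distinct non-degenerate Gaussian densities are linearly independent [26]. By inverting their Gram matrix we obtain bounded functions $e_{\ell,\tau}$ with $\int e_{\ell,\tau}q_{\ell,\tau'}=1_{\{\tau=\tau'\}}$.

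Suppose that $\pi_K$ has $N$ components, and integrate its $[n]$-slice against $\prod_\ell e_{\ell,\tau_\ell}(x_\ell)$. This expresses the coefficient array in (9) as a sum of $N$ products over labels. Arrange the array as a matrix with rows $(\tau_1,\ldots,\tau_h)$ and columns $(\tau_{h+1},\ldots,\tau_n)$. Its rank is at most $N$. It is also the $K$-th Kronecker power of the matrix obtained from $V$ in the same way.

Encode each subset of $[m]$ of size at most $h$ by its increasing list, padded with zeros. This exhibits, inside the matrix of $V$, the $B(n,m)\times B(n,m)$ submatrix
$$1_{\{I\cap J=\emptyset\}}=\sum_{|Y|\le h}1_{\{Y\subseteq I\}}\,(-1)^{|Y|}\,1_{\{Y\subseteq J\}}.$$
When subsets are ordered by size, the inclusion matrix is triangular with unit diagonal. The submatrix is therefore invertible. Ranks multiply under Kronecker products, so $N\ge B(n,m)^K$. ∎

*Remark:* For these models, with $n$, $K$ and $\Lambda$ fixed, the smallest GLMB has $\Theta(m^{Kh})$ components for almost all data. The smallest signed GLMB has $(1+O(1/m))(m^h/h!)^K$.

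## V. Approximate Bayes Multi-Target Recursion

Fix $0<\varepsilon<1$. A probability density $\hat\pi$ has *relative error* $\varepsilon$ if
$$(1-\varepsilon)\pi_K\le\hat\pi\le(1+\varepsilon)\pi_K ,$$
and *$L_1$ error* $\varepsilon$ if $\|\hat\pi-\pi_K\|_1\le\varepsilon$. The first condition controls the probability of every event, however rare.

### A. Random Partitions of the Measurements

A *history* is a sequence $\gamma=(I_0,\ldots,I_K,\theta_1,\ldots,\theta_K)$ with
$$I_0\subseteq\mathbb L_0,\qquad I_k\subseteq I_{k-1}\cup\mathbb L_k,\qquad |I_k|\le n,\qquad \theta_k\in\Theta(I_k).$$
Let $u_\gamma\ge0$ be the result of (3) when only the label set $I_k$ and the term $\theta_k$ are kept at time $k$. By linearity, $u_K=\sum_\gamma u_\gamma$. Put
$$D=28\,n(K+1)\,\varepsilon^{-2}\ln(3\Lambda m).$$

**Lemma 3:** Let $W_\gamma\in[0,M]$ be random weights of mean one, such that $\sum_\gamma W_\gamma u_\gamma$ is always a sum of at most $N_1$ components. Then relative error $\varepsilon$ is attained with at most $N_1MD$ components, and $L_1$ error $\varepsilon$ with at most $5N_1M\varepsilon^{-2}$. These components are non-negative if the given ones are.

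*Proof:* Let $\bar W_\gamma$ be the average over $T$ independent draws. Put $\hat u=\sum_\gamma\bar W_\gamma u_\gamma$ and $\hat\pi=\hat u/\|\hat u\|_1$, which has at most $N_1T$ components.

At each time a history is described by $n$ entries, each blank or a pair of a label and an index. So the number of histories is at most
$$(\Lambda(m+1)+1)^{n(K+1)}\le(2\Lambda m)^{n(K+1)}.$$
The Chernoff bound gives
$$\Pr(|\bar W_\gamma-1|>\varepsilon/3)\le2\exp(-T\varepsilon^2/(27M)).$$
Take $T=\lceil27MD/28\rceil\le MD$. The probability that some history deviates by more than $\varepsilon/3$ is at most $2(2/3)^{n(K+1)}<1/2$. If none does, then $|\hat u-u_K|\le\varepsilon u_K/3$. After normalization this gives relative error $\varepsilon$.

For the second claim, $\operatorname{Var}W_\gamma\le M$ implies
$$\mathbb E\|\hat u-u_K\|_1\le\sqrt{M/T}\,\|u_K\|_1 .$$
With $T=\lceil4M/\varepsilon^2\rceil\le5M/\varepsilon^2$, some draw satisfies $\|\hat u-u_K\|_1\le\varepsilon\|u_K\|_1/2$. For this draw $\|\hat\pi-\pi_K\|_1\le2\|\hat u-u_K\|_1/\|u_K\|_1\le\varepsilon$. ∎

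**Proposition 4:** Let $c_n=1$ if $\Lambda=n$, and $c_n=n^n/n!$ otherwise. For every model and data set of Section II, the following numbers of components suffice.

| | Relative error $\varepsilon$ | $L_1$ error $\varepsilon$ |
|---|---|---|
| GLMB | $N_0\,c_n\,n^{nK}D$ | $5N_0\,c_n\,n^{nK}\varepsilon^{-2}$ |
| Signed GLMB | $N_0\,(2e)^{nK}D$ | $5N_0\,(2e)^{nK}\varepsilon^{-2}$ |

*Proof:* Color the measurements by maps $\sigma_k:[m]\to[n]$ whose values are all independent and uniform.

*Non-negative components.* Independently, give each label a uniform color $\alpha(\ell)\in[n]$. If $\alpha$ is not injective on $I_K$, set $W_\gamma=0$.

Otherwise, define injections $\chi_k:I_k\to[n]$ as follows. On $I_k\cap I_K$, let $\chi_k=\alpha$. The other labels of $I_k$, taken in a fixed order, receive the smallest unused colors. Set
$$W_\gamma=\frac{n^{|I_K|}}{(n)_{|I_K|}}\prod_{k=1}^K\ \prod_{\ell\in I_k:\,\theta_k(\ell)>0}n\,1_{\{\sigma_k(\theta_k(\ell))=\chi_k(\ell)\}}.\tag{10}$$
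The positive values of $\theta_k$ are distinct, so the double product has mean one given $\alpha$. The prefactor is the reciprocal of the probability that $\alpha$ is injective on $I_K$. Hence $\mathbb EW_\gamma=1$ and $W_\gamma\le(n^n/n!)\,n^{nK}$.

We claim that $\sum_\gamma W_\gamma u_\gamma$ is a sum of $N_0$ non-negative components. Define
$$\phi_{k,a}=\psi_{k,0}+n\sum_{j:\,\sigma_k(j)=a}\psi_{k,j},\qquad a\in[n].$$
Fix a prior component and sets $I_0,\ldots,I_K$ with $\alpha$ injective on $I_K$. Since $\chi_k$ is injective, different labels draw on disjoint sets of measurements. The weighted sum over $\theta_k$ is thus the single factor
$$1_{\{\mathcal L(X)=I_k\}}\prod_{(x,\ell)\in X}\phi_{k,\chi_k(\ell)}(x,\ell).$$
By Lemma 1, the sum over $\theta_1,\ldots,\theta_K$ is a non-negative multiple of $\Delta(X)1_{\{\mathcal L(X)=I_K\}}f^X$.

A label $\ell\in I_K$ is present at every time since its birth, always with color $\alpha(\ell)$. So $f(\cdot,\ell)$ is obtained from its prior or birth density by alternating (4) with multiplication by $\phi_{k,\alpha(\ell)}$. This function does not depend on $I_0,\ldots,I_K$. The sum over these sets therefore changes only the weight $w(I_K)$, which proves the claim.

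If $\Lambda=n$, take instead a fixed bijection $\alpha$, let $\chi_k$ be its restriction to $I_k$, and omit the prefactor in (10). In both cases Lemma 3 applies with $N_1=N_0$ and $M=c_nn^{nK}$.

*Signed components.* Put $b_r=n^r/(n)_r$, and let $r_k$ be the number of positive values of $\theta_k$. Set
$$W_\gamma=\prod_{k=1}^Kb_{r_k}\,1_{\{\sigma_k\text{ is injective on the positive values of }\theta_k\}}.$$
Then $\mathbb EW_\gamma=1$ and $W_\gamma\le(n^n/n!)^K$.

Apply Lemma 2 with these $b_r$ and with $n$ in place of $m$. In the right side of (8), use $\psi_{k,0}$ and the $n$ pooled functions $\sum_{j:\sigma_k(j)=a}\psi_{k,j}$, $a\in[n]$. By (6), its expansion is exactly the weighted sum over $\theta_k$. Thus Lemma 3 applies with $N_1=N_0S(n,n)^K$.

Finally, the Cauchy–Schwarz inequality and Stirling's bound give
$$S(n,n)\le\sum_{i=0}^n(1+|n-2i|)\binom ni\le2^n(1+\sqrt n),\qquad \frac{n^n}{n!}\le\frac{e^n}{\sqrt{2\pi n}} .$$
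Hence $S(n,n)\,n^n/n!\le(2e)^n$. ∎

*Remark:* For relative error, a successful list of colorings depends only on $n,m,K,\varepsilon$ and the label spaces. The same list serves all data and all single-target models. When $\Lambda=n$, each coloring in the non-negative construction defines a forward recursion with $N_0$ components and no branching.

### B. Lower Bounds

Let $\Omega$ be the set of $n$-tuples of distinct elements of $[m]$, and put
$$t=(m/n)^n,\qquad \rho=\frac{|\Omega|}{t}=n^n\,\frac{(m)_n}{m^n}.$$
A product of $n$ disjoint subsets of $[m]$ has at most $t$ elements. We regard $\Omega^K$ as a subset of $([m]^K)^n$, with one track for each label.

The next lemma gives a strong converse of the kind known for Wyner's common information [24], [25]. We prove the version needed here directly.

**Lemma 4:** For each $\eta>0$ there is $\beta=\beta(n,m,\eta)\in(0,1/2]$ such that, for every $K$ and every product distribution $P=P_1\otimes\cdots\otimes P_n$ on $([m]^K)^n$,
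$$\sum_{\tau\in\Omega^K}P(\tau)^{1-\beta}\le(te^\eta)^{\beta K}.$$

*Proof:* Given the earlier scans, the law of the next scan is again a product over labels. By summing out the scans from last to first, it suffices to treat $K=1$.

Choose $\zeta\in(0,1)$ with $4n^{n+1}m\zeta\le\eta^2$. Then choose $\beta\in(0,1/2]$ with $(1-\zeta^2)^{1/2}m^{n\beta}\le1$. For any set $Y$, Hölder's inequality gives
$$\sum_{\tau\in Y}P(\tau)^{1-\beta}\le P(Y)^{1-\beta}|Y|^\beta.\tag{11}$$
If $P(\Omega)\le1-\zeta^2$, then (11) bounds the required sum by one. This is enough, since $t\ge1$.

Otherwise the sets $Y_\ell=\{j:P_\ell(j)>\zeta\}$ are disjoint, because a shared element would give a collision probability above $\zeta^2$. Their product $Y$ satisfies $|Y|\le t$ and $a:=P(Y^c)\le nm\zeta$. Applying (11) to $Y$ and to $Y^c$ bounds the sum by
$$t^\beta\big[(1-a)^{1-\beta}+a^{1-\beta}n^{n\beta}\big].$$
By the weighted arithmetic–geometric mean inequality, the bracket is at most
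$$1-(1-\beta)a+(1-2\beta)a+2\beta\sqrt{an^n}\le1+\beta\eta\le e^{\beta\eta}.\qquad∎$$

**Proposition 5:** For all $n,m,K,\varepsilon$ as above, there are a linear Gaussian model on $\mathbb R^2$, with $N_0=1$, $\Lambda=n$ and $p_S=p_D=1$, and data with $m$ measurements per scan, for which the following hold.

(a) Every GLMB with relative error $\varepsilon$ has at least $\rho^K\log_2(m-n+2)/(en)$ components.

(b) For each $\eta>0$, every GLMB with $L_1$ error $\varepsilon$ has at least $2^{-1/\beta}(\rho e^{-\eta})^K$ components, where $\beta=\beta(n,m,\eta)$ does not depend on $K$.

(c) Every signed GLMB with relative error $\varepsilon$ has at least $\binom nh^K$ components.

(d) Every density with $L_1$ error $\varepsilon$ that is a non-negative combination of the hypotheses $u_\gamma$ uses at least $\frac12((m)_n)^K$ of them.

*Proof:* *The model.* There are exactly $n$ targets and no births. For a small parameter $\omega>0$, the initial states are independent $\mathcal N(0,\omega^2I_2)$, and
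$$F=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad Q=\begin{bmatrix}\omega^2&0\\0&1\end{bmatrix},\qquad H=\begin{bmatrix}0&1\end{bmatrix},\qquad R=\omega^2 .$$
The clutter intensity is a positive multiple of $\mathcal N(z;0,1+\omega^2)$. Fix any data for which the $m^K$ sums $s_\tau=\sum_kz_{k,\tau_k}$, $\tau\in[m]^K$, are distinct.

The successive measurements of a target are independent $\mathcal N(0,1+\omega^2)$. All association histories in $\Omega^K$ therefore have the same posterior weight. Given its track $\tau$, the sum of a target's two coordinates at time $K$ is Gaussian, with mean $s_\tau/(1+\omega^2)$ and variance at most $(2K+2)\omega^2$.

*Reduction to a finite problem.* Map each single-target state to the track whose $s_\tau$ is nearest to the sum of its coordinates. As $\omega\to0$, the image of each normalized hypothesis tends to the corresponding point mass. The image of $\pi_K$ tends to the uniform distribution $U$ on $\Omega^K$.

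Suppose that approximations of one of the four kinds, with at most $N$ terms, exist for arbitrarily small $\omega$. Along a subsequence, the images of their $[n]$-slices converge to an array $\hat U$. The map acts on each label separately, so it preserves products. In the non-negative cases, compactness gives
$$\hat U=\sum_{c=1}^Nw_cP^{(c)},$$
where the $P^{(c)}$ are product distributions, $w_c\ge0$ and $\sum_cw_c\le1$.

Relative error $\varepsilon$ gives $(1-\varepsilon)U\le\hat U\le(1+\varepsilon)U$, so that $\hat U$ has support exactly $\Omega^K$. An $L_1$ error $\varepsilon$ gives $\|\min(\hat\pi,\pi_K)\|_1\ge1/2$. This overlap cannot decrease under a map, so $\sum\min(\hat U,U)\ge1/2$.

We now show that $N$ satisfies the claimed bound. Only finitely many $N$ violate the bounds, so one sufficiently small $\omega$ then serves for all four statements.

*(a)* We extend to $K$ scans the Fredman–Komlós bound [21], using the deletion argument of Hansel [22]; see also [23]. For $w_c>0$, let $Y^c_{k,\ell}$ be the set of values that $P^{(c)}$ allows for label $\ell$ at scan $k$. For fixed $c$ and $k$ these sets are disjoint, since $P^{(c)}$ is a product supported in $\Omega^K$. The boxes $\prod_{k,\ell}Y^c_{k,\ell}$ cover $\Omega^K$.

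Fix all coordinates except those of labels $1$ and $2$ at scan $1$. There are $|\Omega|^{K-1}(m)_{n-2}$ admissible ways to do so, and each leaves $v=m-n+2$ indices available. For an available index $j$, let $d_j$ count the boxes that agree with the fixed coordinates and have $j\in Y^c_{1,1}\cup Y^c_{1,2}$.

For each agreeing box, delete the elements of $Y^c_{1,1}$ or those of $Y^c_{1,2}$, according to an independent fair coin. Any two available indices lie on opposite sides of some such box, so at most one survives. Hence $\sum_j2^{-d_j}\le1$, and convexity gives $\sum_jd_j\ge v\log_2v$.

Sum this inequality over all choices of the fixed coordinates. Box $c$ contributes at most
$$t^{K-1}\,|Y^c_{1,1}\cup Y^c_{1,2}|\prod_{\ell\ge3}|Y^c_{1,\ell}|\le t^{K-1}\Big(\frac m{n-1}\Big)^{n-1}.$$
Since $(m)_{n-2}\,v=(m)_{n-1}$ and $(n-1)^{n-1}\ge n^{n-1}/e$, we obtain
$$N\ge\rho^{K-1}(n-1)^{n-1}\frac{(m)_{n-1}}{m^{n-1}}\log_2v\ge\frac{\rho^K}{en}\log_2v .$$

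*(b)* The function $x^{1-\beta}$ is subadditive, and $\sum_cw_c^{1-\beta}\le N^\beta$. By Lemma 4,
$$\frac12\le\sum_{\tau\in\Omega^K}\hat U(\tau)^{1-\beta}U(\tau)^\beta\le\big[N(e^\eta/\rho)^K\big]^\beta .$$

*(c)* Arrange $\hat U$ as a matrix whose rows are the tracks of the first $h$ labels. It is a limit of matrices of rank at most $N$, so its rank is at most $N$. For each sequence of $h$-subsets $J_1,\ldots,J_K$ of $[n]$, select the row that lists $J_k$ in increasing order at scan $k$. Select also the column that lists $[n]\setminus J_k$ in the same way. Since $\hat U$ has support $\Omega^K$, the resulting submatrix is diagonal with positive diagonal. Its size is $\binom nh^K$.

*(d)* Here $\hat U$ is supported on at most $N$ points, so $1/2\le N/|\Omega|^K$. ∎

*Remark:* If $m\ge n^2K$, then $\rho^K\ge n^{nK}\big(1-Kn(n-1)/(2m)\big)\ge n^{nK}/2$. In this range, with $N_0=1$ and $\Lambda=n$, the worst-case number $N$ of GLMB components for relative error $\varepsilon$ satisfies
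$$\frac{n^{nK}\log_2(m-n+2)}{2en}\le N\le\frac{28\,n(K+1)}{\varepsilon^2}\,n^{nK}\ln(3nm).$$
The two sides differ by a factor $O(n^2K/\varepsilon^2)$. For $L_1$ error and $K\to\infty$, the worst-case growth factor per scan lies between $\rho$ and $n^n$, and $\rho\to n^n$ as $m\to\infty$.

## VI. Demonstration

The scenario in [2] has 10 targets and an average of 60 false returns per scan. We therefore evaluate the bounds at $n=\Lambda=10$ and $m=70$. The table gives the growth factor per scan, omitting the prefactors of Section V. Its entries are values of the formulas above, not simulation results.

| Representation | Sufficient | Necessary |
|---|---|---|
| Exact, one term per association [2], [3] | $1.7\times10^{18}$ | |
| Exact GLMB | $3.4\times10^{13}$ | $13{,}077{,}135$ |
| Exact signed GLMB | $15{,}144{,}945$ | $13{,}077{,}135$ |
| Selection of hypotheses, $L_1$ error | $1.7\times10^{18}$ | $1.4\times10^{18}$ |
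| GLMB, relative or $L_1$ error | $10^{10}$ | $5.1\times10^{9}$ |
| Signed GLMB, relative error | $5.2\times10^{6}$ | $252$ |

The last upper bound is the value $S(n,n)\,n^n/n!$ from the proof of Proposition 4. The lower bounds in the last three rows refer to the worst-case model of Proposition 5. The exact lower bound applies to the constant velocity model of [2], started from ten Gaussian tracks, for almost all data. For that model the signed update is within 16% per scan of the smallest possible size.

The saving has a price inside each component. Its single-target functions are linear combinations of the at most $(m+1)^K$ densities per label that occur in the usual recursion. In a linear Gaussian model they are thus Gaussian sums rather than single Gaussians.

## VII. Conclusion

For the standard model with at most $n$ simultaneous targets and finitely many labels, GLMB conjugacy holds with order $m^{\lfloor n/2\rfloor}$ terms per scan in place of $m^n$. This order is optimal for almost all data in regular linear Gaussian models. If a controlled error is allowed, the number of measurements enters only logarithmically or not at all, and the optimal worst-case factor per scan tends to $n^n$ for large $m$. The counts remain exponential in the number of scans, which the lower bounds show to be unavoidable without further assumptions. We have not determined the leading constant for exact non-negative representations, nor the base of the exponential for signed approximations.
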